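\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Solution Bounds for Quantifier-Free Presburger Formulas\\
with Few Non-Difference Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a satisfiable Boolean combination of $m$ linear constraints over $n$
integer variables, with coefficients bounded by $a$ and constants bounded by
$b$. Suppose that all but $k$ of the constraints are difference constraints,
and that no constraint has more than $w\ge2$ variables. Seshia and Bryant
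showed that some solution has all entries at most
$(n+2)\min(n+1,m)(b+1)(aw)^k$ in absolute value, and a theorem of Veselov
removes the factor $n+2$. We prove the bound $\min(n,m)(b+1)(a(w-1))^k$. Its
smaller exponential base cannot be reached by bounding the largest minor of
the constraint matrix. We then study the best possible bound in terms of
$n,k,w,a,b$. We determine it exactly when $k\ge1$ and $n\ge6akw(w-1)$, and up
to a factor $2^{O(k)}$ whenever $1\le k<n$ and $w\le n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A formula of quantifier-free Presburger arithmetic (QFP) is a Boolean
combination of linear constraints over integer variables. One way to decide
such a formula is \emph{finite instantiation}. One computes a number $d$ such
that the formula, if satisfiable, has a solution in $[-d,d]^n$, represents each
variable by $\lceil\log_2(2d+1)\rceil$ bits, and calls a SAT solver. The size
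of the encoding depends on how small $d$ can be made.

Seshia and Bryant~\cite{SB05} observed that formulas from software
verification consist mostly of difference constraints, and that the other
constraints involve few variables. Suppose that there are $n$ variables and $m$
constraints, that at most $k$ constraints are not difference constraints, and
that each of those has at most $w$ variables. Let $a$ and $b$ bound the
absolute values of the coefficients and the constants. The main theorem
of~\cite{SB05}, with the refinement in Section~4.3.1 of that paper, gives
\begin{equation}\label{eq:sb}
 d=(n+2)\,\min(n+1,m)\,(b+1)\,(aw)^k .
\end{equation}
The proof estimates the largest minor of an augmented constraint matrix. The
factor $n+2$ arises in passing from minors to solutions. Veselov's
proof~\cite{Ves08} of a conjecture of Borosh and Treybig removes it, leaving
\begin{equation}\label{eq:ves}
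 d=\min(n+1,m)\,(b+1)\,(aw)^k .
\end{equation}
This is the best general bound in these parameters that we know of.

A better estimate of the largest minor cannot lower the base $aw$. The $w$
forms $a(x_1+\dots+x_w)$, $x_1-x_2,\dots,x_{w-1}-x_w$ have determinant
$\pm aw$, so $k$ disjoint copies of them produce the minor $(aw)^k$.
Nevertheless, the correct base for solutions turns out to be
\[
 q=a(w-1).
\]

Let $D=D(n,k,w,a,b)$ be the least $d$ that works for all formulas with the
given parameters, where $w\ge2$, $a\ge1$, $b\ge0$, and $m$ is unrestricted. We
prove three results.
\begin{itemize}
\item \emph{A smaller bound for every formula} (Theorem~\ref{thm:main}). One
may take
\[
 d=\min(n,m)\,(b+1)\,q^k .
\]
This improves~\eqref{eq:ves} by a factor of at least $(w/(w-1))^k$. More
precisely, the factor charged for a constraint with two or more variables is
the sum of the absolute values of its non-zero coefficients, with the smallest
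one left out.

\item \emph{The exact optimum when $n$ is large} (Theorem~\ref{thm:exact}). If
$k\ge1$ and $n\ge6kwq$, then
\[
 D=(b+1)\Bigl(\bigl(n-k(w-1)-1\bigr)q^k+\frac w2\sum_{i=1}^kq^i+1+\eta\Bigr),
\]
where $\eta=2^{k-1}$ if $(w,a)=(3,1)$ and $k\ge2$, and $\eta=0$ otherwise.

\item \emph{The order of growth when $n$ may be small}
(Theorem~\ref{thm:dense}). If $1\le k<n$ and $w\le n$, then
\[
 D=n\,(b+1)\Bigl(\Theta(1)\cdot a\min\bigl(w,\sqrt{wn/k}\,\bigr)\Bigr)^k ,
\]
with absolute implied constants. This fixes the worst-case number of bits per
variable up to an additive $O(k)$.
\end{itemize}

\paragraph{Related Work.}
Bounds on integer solutions in terms of minors go back to Borosh and
Treybig~\cite{BT76} and von zur Gathen and Sieveking~\cite{GS78}. We use the
technique of~\cite{GS78} and of Cook, Gerards, Schrijver and
Tardos~\cite{CGST86}, which decomposes a vector along extreme rays and
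subtracts integer multiples of them. We also use a group argument in the style
of Gomory~\cite{Gom69}. For a totally unimodular system with $k$ extra rows,
Aprile et al.~\cite{AFJ25} bound the distance between fractional and integer
optima by a function of $k$ and the largest minor.

For difference constraints alone, the bound $\min(n,m)(b+1)$ is
known~\cite{SB05}. Sorting a solution and shortening its gaps, as we do in
Section~\ref{sec:exact}, is the usual small-domain argument for that logic
(cf.~\cite{BLS02}). Seshia, Subramani and Bryant~\cite{SSB07} proved the bound
$n(b+1)$ for unit two-variable per inequality (UTVPI) constraints. Both bounds
are special cases of Theorem~\ref{thm:main}.

The closest precedent for the change from $w$ to $w-1$ is due to Freitas,
Friedland and Porta~\cite{FFP12}. In settling a conjecture of Tyszka, they
showed that if the rows of an integer matrix of rank $r$ have $\ell_1$-norm at
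most $L\ge2$, then the non-zero entries of a support-minimal kernel vector have
ratios at most $(L-1)^r$ in absolute value. Lemma~\ref{lem:elem} below is a
row-by-row strengthening of this with a different proof, and
Lemma~\ref{lem:block} uses their device of merging coordinates of equal
absolute value. Kuhlmann, Oertel and Wengiel~\cite{KOW26} find the analogous
rate $L-1$ when the columns have bounded $\ell_1$-norm, and also construct
dense matrices with large circuits. The lower bound in
Theorem~\ref{thm:dense} uses the ill-conditioned matrices of Alon and
V\~u~\cite{AV97}, which extend a construction of H\aa stad~\cite{Has94}.

\paragraph{Outline of the paper.}
Section~\ref{sec:back} fixes notation and states earlier results.
Section~\ref{sec:main} proves the general bound and gives examples that nearly
attain it. Section~\ref{sec:impr} sharpens the bound, first for large $n$ and
then for small $n$. Section~\ref{sec:bench} evaluates it on published benchmark
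parameters, and Section~\ref{sec:concl} lists open questions.

\section{Background}\label{sec:back}

\subsection{Preliminaries}

A \emph{form} is a non-zero linear function $f(x)=\sum_ja_jx_j$ with integer
coefficients. Its \emph{width} is the number of non-zero coefficients. A
\emph{constraint} is an expression $f(x)\bowtie c$, where $c\in\Z$ and
$\bowtie$ is one of $<,\le,=,\ge,>$. It is a \emph{difference constraint} if
$f$ is $\pm x_i$ or $x_i-x_j$. Throughout, $|c|\le b$ for all constraints,
$w\ge2$, $a\ge1$, and
\[
 \beta=b+1,\qquad q=a(w-1).
\]
Empty products, determinants and permanents equal $1$.

\begin{definition}
The \emph{gain} of the form $f=\sum_ja_jx_j$ is
\[
 \gamma(f)=\max\Bigl(1,\ \sum_j|a_j|-\min_{j:\,a_j\ne0}|a_j|\Bigr).
\]
\end{definition}

The forms of gain $1$ are the forms in one variable and the forms
$\pm x_i\pm x_j$. A form of width at most $w$ with coefficients bounded by $a$
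has gain at most $q$. Deleting variables from a form does not increase its
gain. The gain of a constraint or of a matrix row is that of the corresponding
form.

For a positive integer $\theta$, put $[t]_\theta=\max(-\theta,\min(t,\theta))$.
Let $F$ be a finite indexed family of forms, each with a positive integer
\emph{threshold} $\theta_f$. We write
\[
 x\equiv y\quad\text{if}\quad [f(x)]_{\theta_f}=[f(y)]_{\theta_f}
 \text{ for all }f\in F .
\]
The truth value of a constraint $f(x)\bowtie c$ depends only on $[f(x)]_\beta$.
So if $F$ contains the left-hand sides of a formula, with thresholds $\beta$,
then every integer point equivalent to a solution is a solution.

\begin{definition}
Let $F$ be a family of forms on $\R^p$ of rank $p$. A vector $z\in\Z^p$ is
\emph{elementary} if its entries have greatest common divisor $1$ and the forms
of $F$ that vanish at $z$ have rank $p-1$. A vector $z$ \emph{conforms} to $x$
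if, for each $f\in F$, either $f(z)=0$ or $f(z)f(x)>0$.
\end{definition}

\subsection{Previous Results}

The vectors that conform to $x$ make up a pointed rational polyhedral cone. It
contains $x$, and its extreme rays are spanned by elementary vectors.
Carath\'eodory's theorem therefore gives the following standard fact
(see~\cite{Sch86}).

\begin{proposition}\label{prop:cara}
If $F$ has rank $p$, every $x\in\R^p$ is a linear combination, with positive
coefficients, of at most $p$ elementary vectors that conform to $x$.
\end{proposition}

The next result is needed only for the lower bound in Theorem~\ref{thm:dense}.

\begin{proposition}[Alon and V\~u~\cite{AV97}]\label{prop:av}
There is an absolute constant $c_0>0$ such that, for every $h\ge1$, some
invertible $h\times h$ matrix with entries in $\{-1,0,1\}$ has an inverse with
an entry of absolute value at least $(c_0\sqrt h)^h$.
\end{proposition}

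\section{Main Theoretical Results}\label{sec:main}

\subsection{Bounds for Elementary Vectors}

In the example of Section~\ref{sec:intro}, the forms with determinant $(aw)^k$
have no common zero other than the origin. Minors are smaller once the kernel
involves every variable.

\begin{lemma}\label{lem:minor}
Let $A$ be an integer matrix with linearly independent rows, whose kernel
contains a vector with no zero entry.
\begin{enumerate}
\item[(i)] Any $t\ge1$ rows of $A$ have non-zero entries in at least $t+1$
columns.
\item[(ii)] Each minor of $A$ is at most, in absolute value, the product of the
gains of the rows of $A$ that it uses.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t$ independent rows were supported on at most $t$ columns, they would form
a non-singular square matrix on those columns. Every kernel vector would then
vanish there. This proves (i).

Now take a square submatrix. By (i), one of its rows has a non-zero entry in a
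column outside the submatrix. The entries of that row inside the submatrix
therefore have absolute values summing to at most its gain. Expanding along
this row proves (ii) by induction on the order.
\end{proof}

\begin{lemma}\label{lem:elem}
Let $z\in\Z^p$ be elementary for $F$. There is a set $R$ of at most $p-1$
members of $F$, all vanishing at $z$, with
$\|z\|_\infty\le\prod_{f\in R}\gamma(f)$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $z$. Restricted to the variables in $S$, the forms
that vanish at $z$ have rank $|S|-1$. Let $A$ be the matrix of $|S|-1$
independent ones. Its kernel is spanned by $z_S$. The vector of signed maximal
minors of $A$ is a non-zero integer vector in this kernel, hence an integer
multiple of $z_S$. Apply Lemma~\ref{lem:minor}(ii).
\end{proof}

\subsection{Bounds for the Multipliers}

We next bound the coefficients in Proposition~\ref{prop:cara}. Each elementary
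vector is charged to a form that prevents us from subtracting it.

\begin{lemma}\label{lem:dec}
Let $F$ have rank $p$, and let $x^0\in\R^p$ satisfy $f(x^0)\in\Z$ for all
$f\in F$. There is a point $x\in x^0+\Z^p$ with $x\equiv x^0$ and a
representation
\[
 x=\sum_{f\in F}\ \sum_{z\in Z_f}\lambda_zz,\qquad\lambda_z>0,
\]
with the following properties. The sets $Z_f$ are disjoint and together contain
at most $p$ vectors. Each $z\in Z_f$ is elementary, conforms to $x$, and has
$f(z)\ne0$. If $Z_f\ne\emptyset$ and $\mu_f=\min_{z\in Z_f}|f(z)|$, then
\begin{equation}\label{eq:dec}
 \sum_{z\in Z_f}\lambda_z|f(z)|\le\theta_f-1+\mu_f,
 \qquad
 \sum_{z\in Z_f}\lambda_z\le1+\frac{\theta_f-1}{\mu_f}\le\theta_f .
\end{equation}
\end{lemma}

\begin{proof}
Among the points of $x^0+\Z^p$ equivalent to $x^0$, choose $x$ to minimize the
non-negative integer $\sum_f|f(x)|$. Decompose $x$ by
Proposition~\ref{prop:cara}, and let $z$ be one of the vectors used.

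Suppose that $|f(x)|\ge\theta_f+|f(z)|$ for every $f$ with $f(z)\ne0$. Then
$x-z\equiv x$, and $x-z$ has a smaller sum, a contradiction. Hence some $f$ has
$f(z)\ne0$ and $|f(x)|\le\theta_f-1+|f(z)|$. Put $z$ into $Z_f$ for one such
$f$.

If $Z_f\ne\emptyset$, it follows that $|f(x)|\le\theta_f-1+\mu_f$. Conformity
gives $\sum_{z\in Z_f}\lambda_z|f(z)|\le|f(x)|$, which proves the first
inequality. Dividing by $\mu_f\ge1$ gives the others.
\end{proof}

\subsection{Bounds for Arbitrary Formulas}

\begin{theorem}\label{thm:main}
Let $\Phi$ be a satisfiable QFP formula with $n$ variables and $m\ge1$
constraints, whose constants are at most $b$ in absolute value. Let $Q$ be the
product of the $\min(m,n-1)$ largest gains of its constraints. Then $\Phi$ has
a solution $x\in\Z^n$ with
\[
 \|x\|_\infty\le\min(n,m)\,(b+1)\,Q .
\]
If $\Phi$ has at most $k$ non-difference constraints, each of width at most $w$
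and with coefficients bounded by $a$, then $Q\le(a(w-1))^{\min(k,n-1)}$.
\end{theorem}

\begin{proof}
The last statement follows from the definition of gain. Let $x^0$ be a
solution, let $F$ be the family of left-hand sides with thresholds $\beta$, and
let $\rho$ be its rank. If $\rho=n$, then $n\le m$, and Lemmas~\ref{lem:dec}
and~\ref{lem:elem} give a solution of norm at most $n\beta Q$.

Suppose that $\rho<n$, and let $K\subseteq\R^n$ be the common kernel of $F$.
Take a basis matrix of $K$, and choose a set $N$ of $n-\rho$ coordinates on
which its minor is largest in absolute value. Then $y\mapsto y_N$ is a
bijection from $K$ to $\R^N$, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
 \|y\|_\infty\le\|y_N\|_1\qquad(y\in K).
\end{equation}
Let $\Lambda=\{y_N:y\in K\cap\Z^n\}$, and let $\delta$ be its index in $\Z^N$.

We claim that $\delta\le Q$. Delete the variables that vanish on all of $K$,
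and let $A$ be the matrix of a maximal independent set of the restricted forms.
It has $r\le\rho$ rows and satisfies the hypothesis of Lemma~\ref{lem:minor}.
Its columns outside $N$ form a non-singular square matrix $A'$. If $A_N$
denotes the other columns, then $\Lambda$ is the kernel of the homomorphism
$\Z^N\to\Z^r/A'\Z^r$ induced by $A_N$. Thus $\delta\le|\det A'|\le Q$.

Next, every coset of $\Lambda$ in $\Z^N$ contains a vector of $\ell_1$-norm at
most $\lfloor Q/2\rfloor$. To see this, adjoin the unit vectors to $\Lambda$
one at a time, and let $\delta_j$ be the index gained at step $j$. Each coset
has a representative $u$ with $|u_j|\le\lfloor\delta_j/2\rfloor$ for all $j$.
The $\delta_j$ that are at least $2$ have sum at most their product, which is
$\delta$.

Let $\bar x^0$ be the point of $x^0+K$ whose coordinates in $N$ vanish. On the
other $\rho$ coordinates, $F$ has rank $\rho$. Applying Lemma~\ref{lem:dec}
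there gives $\bar x\equiv\bar x^0$ with $\bar x_N=0$ and
$\bar x-\bar x^0\in\Z^n$. So $\bar x+K$ contains an integer point. By the
previous paragraph, it contains an integer point $x$ with
$\|x_N\|_1\le\lfloor Q/2\rfloor$. Since $x\equiv x^0$, this point satisfies
$\Phi$.

For $z\in Z_f$, the set $R$ of Lemma~\ref{lem:elem} omits $f$, and $R\cup\{f\}$
has at most $\rho\le n-1$ members. Hence $\|z\|_\infty\le Q/\gamma(f)$. By
\eqref{eq:dec} and~\eqref{eq:cramer},
\[
 \|x\|_\infty\le\beta\sum_{f:\,Z_f\ne\emptyset}\frac Q{\gamma(f)}
 +\Bigl\lfloor\frac Q2\Bigr\rfloor .
\]
The sum has at most $n-1$ terms, so the right side is at most $n\beta Q$. It is
also at most $m\beta Q$, as one sees by extending the sum to all $m$ forms.
Indeed, if $Q=1$ the last term vanishes, and if $Q\ge2$ then some form has gain
at least $2$, which saves at least $\beta Q/2$.
\end{proof}

\begin{remark}
Constraints whose left-hand sides agree up to sign need be counted only once,
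since they can share a member of $F$. Constraints of gain $1$, which include
all UTVPI constraints, need not be counted in $k$. For variables ranging over
the natural numbers, adding the constraints $x_j\ge0$ leaves $Q$ unchanged and
gives a solution in $[0,n\beta Q]^n$.
\end{remark}

\subsection{Lower Bounds}

For $i\ge0$, define
\begin{equation}\label{eq:U}
 U_i(s)=\bigl(s-i(w-1)-1\bigr)q^i+\frac w2\sum_{j=1}^iq^j+1 .
\end{equation}
This is an affine function of $s$ with slope $q^i\ge1$. Direct substitution
shows that
\begin{equation}\label{eq:rec}
 U_0(s)=s,\qquad U_i(s)=1+q\Bigl(U_{i-1}(s-w+1)+\frac{w-2}2\Bigr).
\end{equation}
As in Section~\ref{sec:intro}, let $\eta=2^{k-1}$ if $(w,a)=(3,1)$ and $k\ge2$,
and let $\eta=0$ otherwise. When $(w,a)=(3,1)$, we have $q=2$ and
$U_2(s)=4s-10$.

\begin{proposition}\label{prop:lower}
If $k\ge1$ and $n>k(w-1)$, then
\[
 D(n,k,w,a,b)\ \ge\ \beta\,(U_k(n)+\eta)\ \ge\ \beta\,\bigl(n-k(w-1)\bigr)q^k .
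\]
\end{proposition}

\begin{proof}
The second inequality follows from~\eqref{eq:U}. For the first, put
$s_i=n-(k-i)(w-1)$ and consider the conjunction of
\[
 x_1>b,\qquad x_j-x_{j-1}>b\quad(2\le j\le n),\qquad
 x_{s_i}-a\sum_{j=s_{i-1}}^{s_i-1}x_j>b\quad(1\le i\le k).
\]
It can be satisfied by choosing $x_1,x_2,\dots$ in turn. Every solution has
$x_{s_0}\ge\beta s_0$ and
\begin{equation}\label{eq:step}
 x_{s_i}\ge\beta+q\Bigl(x_{s_{i-1}}+\beta\,\frac{w-2}2\Bigr).
\end{equation}
By~\eqref{eq:rec}, $x_n\ge\beta U_k(n)$.

If $(w,a)=(3,1)$ and $k\ge2$, put $t=s_2-1\ge4$ and replace the constraint for
$i=1$ by $x_1+x_2-x_t>b$. The system remains satisfiable, starting from
$x_j=\beta(t+j-2)$ for $j\le t$. In every solution, for $j\in\{t-1,t\}$,
\[
 x_j\ge\beta+(x_t-x_1)+(x_j-x_2)\ge\beta(t+j-2).
\]
Hence $x_{s_2}\ge\beta(4t-4)=\beta(U_2(s_2)+2)$. By~\eqref{eq:step}, the excess
$2$ doubles in each of the remaining $k-2$ steps.
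\end{proof}

Thus the bound $n\beta q^k$ is within a factor of two of $D$ once
$n\ge2k(w-1)$. Neither its base $q$ nor its leading constant $1$ can be
lowered.

\section{Improvements}\label{sec:impr}

Two gaps remain. For large $n$, the upper and lower bounds differ in their
lower-order terms. For $n\le k(w-1)$, there are too few variables for the
examples above. In both cases we need a closer look at elementary vectors.

\subsection{Blocks of Equal Values}

\begin{lemma}\label{lem:block}
Let $z$ be elementary for a family with at most $k$ forms of gain greater
than~$1$. Let $v_0<\dots<v_r$ be the distinct non-zero values of $|z_j|$, and
define the \emph{blocks} $C_\nu=\{j:|z_j|=v_\nu\}$. Then $r\le k$, and the
family contains $r$ forms $\sum_ja_{ij}x_j$ of gain greater than $1$ for which
the $r\times(r+1)$ matrix
\[
 M_{i\nu}=\sum_{j\in C_\nu}a_{ij}\sign(z_j)
\]
has rank $r$ and satisfies $Mv=0$. If $M'$ is $M$ without its last column, then
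$\det M'$ is a non-zero multiple of $v_r=\|z\|_\infty$.
\end{lemma}

\begin{proof}
Let $V$ be the $(r+1)$-dimensional space spanned by the restrictions of
$\sign(z)$ to the blocks. A form of gain $1$ that vanishes at $z$ vanishes on
all of $V$. The forms vanishing at $z$ cut out a line, so those of gain greater
than $1$ have rank $r$ on $V$. Choose $r$ of them that are independent on $V$.
The entries of $v$ have greatest common divisor $1$, so the vector of signed
maximal minors of $M$ is a non-zero integer multiple of $v$.
\end{proof}

The next lemma describes when the expansion used in Lemma~\ref{lem:minor} is
nearly tight.

\begin{lemma}\label{lem:per}
Let $h\ge1$ be an integer. Let $W$ be a non-negative integer matrix with row
sums at most $h+1$, in which any $t\ge1$ rows have non-zero entries in at least
$t+1$ columns. Every $t\times t$ submatrix has permanent at most $h^t$. If its
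permanent exceeds $(1-\frac1{2h})h^t$, then it has $t$ entries equal to $h$, no
two in the same row or column.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Let $P(R,C)$ be the
permanent on rows $R$ and columns $C$, where $|R|=|C|=t$. Some $i\in R$ has a
non-zero entry outside $C$, so $\sum_{\nu\in C}W_{i\nu}\le h$. The expansion
\[
 P(R,C)=\sum_{\nu\in C}W_{i\nu}\,P(R-i,C-\nu)
\]
gives $P(R,C)\le h^t$.

Suppose that $P(R,C)>(1-\frac1{2h})h^t$. Then some $\nu\in C$ has
$W_{i\nu}\ge1$ and $P(R-i,C-\nu)>(1-\frac1{2h})h^{t-1}$. By induction, $R-i$ is
matched to $C-\nu$ by entries equal to $h$. If $W_{i\nu}=h$, we are done.

Otherwise $1\le W_{i\nu}\le h-1$, so $h\ge2$, and our assumption on $P(R,C)$
forces $t\ge2$. For $\nu'\in C-\nu$, the row matched to $\nu'$ has sum at most
$1$ on $C-\nu'$. Expanding along it gives $P(R-i,C-\nu')\le h^{t-2}$. Therefore
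\[
 P(R,C)\le(h-1)h^{t-1}+h^{t-2}\le\Bigl(1-\frac1{2h}\Bigr)h^t ,
\]
a contradiction.
\end{proof}

\subsection{The Exact Bound for Many Variables}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $k\ge1$, $w\ge2$, $a\ge1$, $b\ge0$ and $q=a(w-1)$. If $n\ge6kwq$, then
\[
 D(n,k,w,a,b)=(b+1)\,\bigl(U_k(n)+\eta\bigr).
\]
\end{theorem}

The lower bound is Proposition~\ref{prop:lower}. If $q=1$, then $U_k(n)=n$ and
Theorem~\ref{thm:main} gives the upper bound. For the rest of this subsection,
assume that $q\ge2$ and put $\varepsilon=1/(2q)$. We will show that a formula
with only large solutions must contain a chain of constraints like that in
Proposition~\ref{prop:lower}, and then solve that chain directly.

\subsubsection{Reduction to gaps}

Let $\Phi$ be a formula with the given parameters, and let $x^0$ be a solution.
Negating and permuting variables preserves gains, widths and the bound $a$. We
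may therefore assume that $0\le x^0_1\le\dots\le x^0_n$ and that at most $k$
left-hand sides $\ell_1,\ell_2,\dots$ have gain greater than $1$. By
convention, coordinate $0$ of every vector is $0$.

Let $J$ consist of $n$ and the indices of the variables that occur in some
$\ell_i$. Thus $|J|\le kw+1$. For $j\in J$, let $j^-$ be its predecessor in
$J\cup\{0\}$, and define the \emph{gap} $g_j$ and its threshold by
\[
 g_j(x)=x_j-x_{j^-},\qquad\theta_j=\beta\,(j-j^-).
\]
These thresholds sum to $\beta n$. Let $F$ be the family on $\R^J$ consisting
of the gaps and the $\ell_i$, the latter with threshold $\beta$. It has rank
$|J|$.

\begin{lemma}\label{lem:ext}
Every $y\in\Z^J$ with $y\equiv x^0_J$ extends to a solution of $\Phi$ with
$0\le y_1\le\dots\le y_n$.
\end{lemma}

\begin{proof}
Fix $j\in J$ and consider the differences $x^0_l-x^0_{l-1}$ for $j^-<l\le j$.
If $g_j(x^0)<\theta_j$, then $g_j(y)=g_j(x^0)$, and we use the same differences
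for $y$. Otherwise one of them is at least $\beta$, and $g_j(y)\ge\theta_j$.
Truncate all of them at $\beta$, and then increase that one until their sum is
$g_j(y)$.

Now $[y_l-y_{l-1}]_\beta=[x^0_l-x^0_{l-1}]_\beta$ for $1\le l\le n$. Up to
sign, a form $f$ of gain $1$ is a non-negative integer combination of these
non-negative differences, so $[f(y)]_\beta=[f(x^0)]_\beta$. The same holds for
each $\ell_i$ by hypothesis.
\end{proof}

\subsubsection{Nearly extremal elementary vectors}

Call an elementary vector $z$ of $F$ \emph{exceptional} if all its gaps are
non-negative, some gap equals $1$, and $z_n>(1-\varepsilon)q^k$.

\begin{lemma}\label{lem:chain}
There is at most one exceptional vector. If one exists, its blocks
$C_0,\dots,C_k$ partition $J$ into consecutive intervals, and there are exactly
$k$ forms $\ell_i$. After renumbering them and changing their signs,
\begin{equation}\label{eq:chain}
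 \ell_i(x)=c_ix_{t_i}-a\sum_{j\in S_i}x_j,\qquad
 t_i\in C_i,\quad S_i\subseteq C_{i-1},\quad|S_i|=w-1,
\end{equation}
where $1\le c_1\le a$ and $c_2=\dots=c_k=1$. Put $s_i=\min C_i$. If the gap
$g_j$ of this vector equals $1$, then one of the following holds:
\[
 \text{\rm(A)}\quad j=s_0\text{ and }c_1=1;\qquad\qquad
 \text{\rm(B)}\quad j=s_1\text{ and }c_1=q-1 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:block} to an exceptional vector $z$. Let $W_{i\nu}$ count
the variables of the $i$th chosen form that lie in $C_\nu$, and let $W'$ be $W$
without its last column. We have $|M_{i\nu}|\le aW_{i\nu}$. By
Lemma~\ref{lem:minor}(i) for $M$, Lemma~\ref{lem:per} applies to $W$ with
$h=w-1$. Hence
\[
 (1-\varepsilon)q^k<v_r\le|\det M'|\le a^r\per W'\le q^r .
\]
It follows that $r=k$ and $\per W'>(1-\frac1{2h})h^k$. So each of the $k$ forms
has $w-1$ variables in one block, its \emph{head}, and the heads are
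$C_0,\dots,C_{k-1}$ in some order. Each row of $W$ has at least two non-zero
entries, so the form has exactly one more variable, lying in another block.
Call that block the \emph{parent} of the head. Since $n\in C_k$, every index of
$J$ lies in a block. The blocks are consecutive intervals because $z$ is
non-decreasing.

The parent relation has no cycle, since a cycle would give $t$ rows supported
on $t$ columns. It therefore defines a tree with root $C_k$, and $M'$ is
triangular after reordering. Its diagonal entries are the coefficient sums on
the heads. They are integers of absolute value at most $q$, and
$|\det M'|>(1-1/q)q^k$, so all have absolute value $q$. Thus, up to sign, each
form has coefficient $-a$ on every head variable. Its remaining coefficient $c$
is positive because the form vanishes at $z$, and $c\le a\le q$. Also, $v_k$
divides $q^k$ and exceeds $q^k/2$, so $v_k=q^k$.

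The value of a head is $c/q$ times that of its parent. Consequently values
decrease away from the root, and every block of depth less than $k$ has a value
divisible by $q$. As some gap equals $1$, some block has depth $k$. The tree is
therefore the path $C_k,C_{k-1},\dots,C_0$. This gives~\eqref{eq:chain}, with
$v_i=q^ic_{i+1}\cdots c_k$. The only gaps that can fail to be divisible by $q$
are
\[
 g_{s_0}(z)=c_1c_2\cdots c_k\qquad\text{and}\qquad
 g_{s_1}(z)=(q-c_1)c_2\cdots c_k .
\]
Hence $c_2=\dots=c_k=1$, and every gap equal to $1$ falls under (A) or (B).

Finally, $t_i$ is the largest index occurring in $\ell_i$, and
$t_1<\dots<t_k$. So the numbering of the forms and the data $t_i,S_i,c_i$
depend only on $F$. They determine $z$ at every variable of every $\ell_i$, and
$z_n=q^k$. This proves uniqueness.
\end{proof}

\subsubsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
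Apply Lemma~\ref{lem:dec} to $F$ and $x^0_J$, obtaining
$x=\sum\lambda_zz\in\Z^J$. The gaps of $x$ are non-negative, and so are those
of each $z$. If $x_n\le\beta U_k(n)$, Lemma~\ref{lem:ext} finishes the proof.
We may thus assume that
\begin{equation}\label{eq:big}
 x_n>\beta\,\bigl(n-k(w-1)\bigr)q^k .
\end{equation}
It suffices to find $y\in\Z^J$ with $y\equiv x$ and
$y_n\le\beta(U_k(n)+\eta)$.

\medskip\noindent\emph{Step 1: the exceptional vector has a large multiplier.}
If an exceptional vector $z^*$ lies in a set $Z_{g_{j^*}}$ with
$g_{j^*}(z^*)=1$, put $\lambda=\lambda_{z^*}$. Otherwise put $\lambda=0$. We
estimate the contribution of each set $Z_f$ to $x_n$.

By Lemma~\ref{lem:elem}, every $z$ has $z_n\le q^k$, and those in $Z_{\ell_i}$
have $z_n\le q^{k-1}$. By~\eqref{eq:dec}, the sets $Z_{\ell_i}$ together
contribute at most $k\beta q^{k-1}=2\varepsilon k\beta q^k$.

A set $Z_{g_j}$ with $\mu_{g_j}\ge2$ contributes at most
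\[
 q^k\Bigl(1+\frac{\theta_j-1}2\Bigr)\le
 q^k\bigl((1-\varepsilon)\theta_j+\varepsilon\bigr).
\]
If $\mu_{g_j}=1$, then $\sum_{z\in Z_{g_j}}\lambda_zg_j(z)\le\theta_j$. Each
$z\in Z_{g_j}$ satisfies $z_n\le(1-\varepsilon)q^kg_j(z)$, unless it is
exceptional and $g_j(z)=1$. Such a set therefore contributes at most
$(1-\varepsilon)q^k\theta_j$, plus $\varepsilon\lambda q^k$ if $j=j^*$. In
total,
\[
 x_n\le q^k\Bigl((1-\varepsilon)\beta n+
 \varepsilon\bigl(\lambda+|J|+2k\beta\bigr)\Bigr).
\]
We have $|J|+2k\beta\le\beta k(w+3)\le3\beta kq$. Comparing with~\eqref{eq:big}
and using $n\ge6kwq$ gives
\[
 \lambda>\beta\bigl(n-kq(2w+1)\bigr)\ge\beta(n+1)/2 .
\]
In particular $z^*$ and $j^*$ exist. We adopt the notation of
Lemma~\ref{lem:chain} and distinguish cases (A) and (B) according to $j^*$.

Put $T=\min(g_{j^*}(x),\theta_{j^*})$. Conformity and~\eqref{eq:dec} give
$T\ge\lambda$. Hence
\begin{equation}\label{eq:rest}
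 \sum_{j\in J\setminus\{j^*\}}\theta_j\ \le\ \beta n-\lambda\ \le\
 \lambda-\beta\ \le\ T-\beta .
\end{equation}

\medskip\noindent\emph{Step 2: construction of $y$.}
Call the $k$ gaps $g_{s_i}$ with $s_i\ne j^*$ \emph{free}. For every other
member $f$ of $F$, prescribe
\[
 f(y)=[f(x)]_{\theta_f}.
\]
These equations determine an integer vector $y$, as follows. The prescribed
gaps fix all differences within each block. In case (A) they also fix
$y_{s_0}=T$. In case (B) they fix all differences within $C_0\cup C_1$, and
since $c_1=q-1$, the equation for $\ell_1$ reads
\begin{equation}\label{eq:B}
 y_{t_1}=a\sum_{j\in S_1}(y_{t_1}-y_j)-\ell_1(y).
\end{equation}
This fixes $y$ on $C_0\cup C_1$. In both cases, each later block $C_i$ is then
fixed by the equation for $\ell_i$, in which $c_i=1$.

At $x$, every free gap is at least $\lambda$ by conformity, and so exceeds its
threshold by~\eqref{eq:rest}. To prove $y\equiv x$, we must show that every
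free gap also reaches its threshold at $y$. The prescribed gaps of $y$ lie
between $0$ and their thresholds. By~\eqref{eq:rest}, it therefore suffices to
find a sum of distinct gaps, consisting of the given free gap and prescribed
gaps other than $g_{j^*}$, whose value at $y$ is at least $T-\beta$.

In case (B), equation~\eqref{eq:B} gives $y_{t_1}\ge qT-\beta$. So $y_{t_1}-T$
is such a sum for $g_{s_0}$. Thus $y_{j^*}\ge T$ in both cases. Now take the
indices $i$ with $s_i>j^*$ in increasing order. Inductively
$y_{s_{i-1}}\ge T$, and~\eqref{eq:chain} gives
\[
 y_{t_i}-y_{s_{i-1}}\ge(q-1)y_{s_{i-1}}-\beta\ge T-\beta .
\]
This is the required sum for $g_{s_i}$, and it follows that $y_{s_i}\ge T$.
Hence $y\equiv x$.

\medskip\noindent\emph{Step 3: the size of $y$.}
Put $e_i=y_{s_i}/\beta-U_i(s_i)$. For $j\in C_i$ we have
$y_j\le y_{s_i}+\beta(j-s_i)$. In particular,
\[
 y_n\le\beta\,(U_k(n)+e_k).
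\]
The set $S_i$ consists of $w-1$ distinct integers in $[s_{i-1},s_i-1]$. So
their mean is at most $s_i-w/2$, and $s_{i-1}\le s_i-w+1$. Whenever $c_i=1$, we
obtain
\begin{align*}
 \frac{y_{s_i}}\beta\le\frac{y_{t_i}}\beta
 &\le1+q\Bigl(U_{i-1}(s_{i-1})+e_{i-1}+s_i-s_{i-1}-\frac w2\Bigr)\\
 &\le1+q\Bigl(U_{i-1}(s_i-w+1)+\frac{w-2}2+e_{i-1}\Bigr).
\end{align*}
By~\eqref{eq:rec}, this says that $e_i\le qe_{i-1}$. In case (A) we have
$y_{s_0}\le\theta_{s_0}=\beta s_0$. Thus $e_0\le0$, so $e_k\le0$ as required.

In case (B), $q-1=c_1\le a$, which forces $w=2$ or $(w,a)=(3,1)$. The mean of
$S_1$ is at least $w/2$, so~\eqref{eq:B} gives
$y_{t_1}\le\beta(1+q(t_1-w/2))=\beta U_1(t_1)$. Therefore
\[
 y_j\le\beta\,U_1(\max(j,t_1))\qquad(j\in C_1).
\]
If $k=1$, take $j=n$. If $k\ge2$ and $w=2$, this estimate yields
$y_{s_2}\le\beta(1+qU_1(s_2-1))=\beta U_2(s_2)$. So $e_2\le0$, and $e_k\le0$.

There remains the case $k\ge2$ and $(w,a)=(3,1)$. Write $S_1=\{u,u'\}$, so that
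$u+u'\ge3$. For $j\in C_1$,
\[
 y_j=(y_{t_1}-y_u)+(y_j-y_{u'})-\ell_1(y)\le\beta(t_1+j-2)\le\beta(s_2+j-3).
\]
The two elements of $S_2$ have sum at most $2s_2-3$. Hence
$y_{s_2}\le y_{t_2}\le\beta(4s_2-8)$. This gives $e_2\le2$, and so
$e_k\le2^{k-1}=\eta$.
\end{proof}

\begin{remark}\label{rem:threshold}
Theorem~\ref{thm:exact} needs a hypothesis on $n$ that grows with $a$. Let
$k=2$ and $w<n\le q(w-2)/2$. Take the constraints $x_j-x_{j-1}>b$ for
$2\le j\le n-1$, together with the two inequalities
\[
 a\sum_{j=n-w+1}^{n-1}x_j-x_{n-w+1}\ <\ x_n\ <\ a\sum_{j=1}^{w-1}x_j .
\]
Adding a large constant to $x_1,\dots,x_{n-1}$ makes room for $x_n$, so the
system is satisfiable. In any solution, let $\xi'$ and $\xi$ be the means of
the variables in the left and right sums. Then $(q-1)\xi'<x_n<q\xi$ and
$\xi'-\xi\ge\beta(n-w)$. Thus $x_n>\beta q(q-1)(n-w)$, which exceeds
$\beta U_2(n)$ in this range of $n$.
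\end{remark}

\subsection{Dealing with Few Variables}\label{sec:dense}

When $n$ is much smaller than $kw$, there is no room for $k$ blocks of size
$w-1$. The base of the exponential then drops further.

\begin{theorem}\label{thm:dense}
There is an absolute constant $c>0$ with the following property. Let
$1\le k<n$, $2\le w\le n$, $a\ge1$ and $b\ge0$, and put
$\kappa=\min(w,\sqrt{wn/k})$. Then
\[
 n\,(b+1)\,(c\,a\kappa)^k\ \le\ D(n,k,w,a,b)\ \le\ n\,(b+1)\,(a\kappa)^k .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Theorem~\ref{thm:main} covers the case $\kappa\ge w-1$. We
may thus assume that $w\ge3$ and $\kappa=\sqrt{wn/k}$. Let $F$ consist of the
left-hand sides and the forms $x_1,\dots,x_n$, all with threshold $\beta$. By
Lemma~\ref{lem:dec}, it suffices to show that $\|z\|_\infty\le(a\kappa)^k$ for
every elementary $z$.

Use the notation of Lemma~\ref{lem:block}. If $r=0$, then $\|z\|_\infty=1$.
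Otherwise, divide column $\nu$ of $M'$ by $\sqrt{|C_\nu|}$. By the
Cauchy--Schwarz inequality, $M_{i\nu}^2/|C_\nu|\le\sum_{j\in C_\nu}a_{ij}^2$,
so each row now has Euclidean norm at most $a\sqrt w$. Hadamard's inequality
and the arithmetic-geometric mean inequality give
\[
 \|z\|_\infty\le|\det M'|\le(a\sqrt w)^r\prod_{\nu<r}\sqrt{|C_\nu|}
 \le\Bigl(\frac{a^2wn}r\Bigr)^{r/2}.
\]
Since $a^2w\ge3$, the last expression increases with $r$ on $[1,n]$. It is
therefore at most $(a\kappa)^k$.

\medskip\noindent\emph{Lower bound.} Note that $n-k\ge n/(k+1)\ge n2^{-k}$. If
$w\le3$, Proposition~\ref{prop:lower} with width $2$ gives
$D\ge n\beta(a/2)^k$, which suffices. For $w\ge4$, put
\[
 \sigma=\min(w,n/k),\qquad s=\max(1,\lfloor\sigma/4\rfloor),\qquad
 h=\min\bigl(k,\lfloor w/(4s)\rfloor\bigr)\ge1 .
\]
Then $s\ge\sigma/8$, $\sigma k\ge w$ and $\kappa^2=\sigma w$. Hence
\begin{equation}\label{eq:sh}
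 s^2h\ge\min(s^2k,\,sw/8)\ge\kappa^2/64 .
\end{equation}
Also $t=n-ks$ is at least $n2^{-k}$, since either $s=1$ or $ks\le n/4$.

We first build $k$ homogeneous equations in unknowns $u_0,\dots,u_k$. Divide
$u_1,\dots,u_k$ as evenly as possible into $\lceil k/h\rceil$ groups, whose
sizes then lie in $[h/2,h]$. For each group, with vector of unknowns
$\mathbf u$, take a matrix $V$ from Proposition~\ref{prop:av}. Let $(i,j)$ be
the position of the large entry of $V^{-1}$. Require $V\mathbf u$ to equal the
$j$th unit vector times the \emph{input} of the group, and call $\mathbf u_i$
its \emph{output}. The first input is $u_0$, and each later input is the
preceding output.

Each equation has at most $h+1$ terms, with coefficients $\pm1$. The solutions
are the multiples of a rational vector with $u_0=1$. After changing the signs
of some of $u_1,\dots,u_k$ and renumbering them, this vector is non-negative
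and has
\[
 u_1\ge\Gamma:=\bigl(c_0\sqrt{h/2}\,\bigr)^k .
\]

Next we change variables. If $as=1$, put $u_j=X_j$ for all $j$. Otherwise put
$\alpha=as-1\ge as/2$ and substitute
\[
 u_0=\alpha X_0,\qquad u_1=X_1,\qquad u_j=X_j-\alpha X_{j-1}\quad(2\le j\le k).
\]
In the latter case, every solution with $X_0>0$ has
$X_k\ge\alpha^{k-1}X_1\ge\alpha^k\Gamma X_0$. So in both cases such a solution
has an entry that is at least $(as/2)^k\Gamma X_0$. Each equation now has at
most $2(h+1)$ terms. Its coefficients are bounded by $as$, and that of $X_k$ is
bounded by $1$.

Replace each of $X_0,\dots,X_{k-1}$ by $s$ variables, made equal by difference
constraints. Spread each coefficient over the copies so that no part exceeds
$a$ in absolute value. The $k$ equations then have width at most
$2(h+1)s\le4hs\le w$. Finally, force $X_0\ge\beta t$ by a chain of difference
constraints through $t-1$ new variables. The formula has $ks+t=n$ variables,
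and it has an integer solution, obtained by scaling. By~\eqref{eq:sh}, every
solution has an entry that is at least
\[
 \beta t\Bigl(\frac{as}2\,c_0\sqrt{h/2}\Bigr)^k\ \ge\
 n\beta\Bigl(\frac{c_0}{32\sqrt2}\,a\kappa\Bigr)^k .\qedhere
\]
\end{proof}

\section{Comparison on Benchmark Parameters}\label{sec:bench}

Table~\ref{tbl:bits} evaluates the general bounds on four benchmarks
of~\cite{SB05}, using the parameters reported there for the variable class that
needs the most bits. The entries are computed from the formulas for $d$. We
have not run a solver and make no claim about running times.

\begin{table}[ht]
\centering
\begin{tabular}{|l||r|r|r|r|r|r||c|c|c|}
\hline
Formula & $n$ & $m$ & $k$ & $w$ & $a$ & $b$ &
Bound~\eqref{eq:sb} & Bound~\eqref{eq:ves} & Theorem~\ref{thm:main}\\
\hline
s-20-20   & 28  & 263  & 5  & 4 & 4 & 21 & 36 & 31 & 29\\
xs-30-40  & 69  & 473  & 5  & 4 & 4 & 40 & 39 & 33 & 31\\
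blast-tl2 & 54  & 67   & 7  & 3 & 1 & 0  & 24 & 18 & 14\\
blast-tl3 & 201 & 2669 & 19 & 6 & 1 & 15 & 70 & 62 & 57\\
\hline
\end{tabular}
\caption{\textbf{Bits per variable.} The last three columns give
$\lceil\log_2(2d+1)\rceil$, without constraint-by-constraint refinements of any
of the bounds.}
\label{tbl:bits}
\end{table}

\section{Conclusions and Future Work}\label{sec:concl}

A non-difference constraint of width $w$ with coefficients bounded by $a$ costs
a factor of at most $a(w-1)$ over the bound for difference logic. For
$n\ge6kwq$, Theorem~\ref{thm:exact} gives the smallest symmetric search
interval that can be chosen from $n,k,w,a,b$ alone. In that range, a smaller
one requires more information about the formula.

The exact value of $D$ for smaller $n$ remains open, and
Remark~\ref{rem:threshold} shows that other extremal examples appear there. We
do not know whether the hypothesis of Theorem~\ref{thm:exact} can be weakened
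to $n\ge Cw(k+q)$ for an absolute constant $C$. It would also be useful to
close the gap of $2^{O(k)}$ in Theorem~\ref{thm:dense}.

\end{document}
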